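# LOSSLESS CONVERSION OF STALENESS TESTS INTO CERTIFIED REPAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit can show that the reliability map of an LLM judge is stale without saying what should replace it. Existing protocols therefore spend one set of labels on fitting a repair and another on certifying it. We prove that detection alone is enough. Every level-δ test of the source map can output a repair whenever it rejects, so that the probability of deploying a non-improving map is at most δ under every target. The conversion keeps the labels, stopping time, level and power of the test. It allows any number of states, label-adaptive sampling and optional stopping. A smaller test level yields an explicit Brier gain whose constant cannot be increased. For a registered repair menu, the conversion remains lossless if the test stays valid under drift among targets that no repair improves. Without that property, finding a repair on $d$ states costs up to $\Theta(\sqrt d)$ times as many i.i.d. labels as detecting that one exists, and up to $\Theta(d)$ times as many when equally weighted states are chosen freely. We also separate detecting an improving policy from finding one, which answers a question of Bastani, Bastani and Chen.

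## 1 INTRODUCTION

A reliability map turns the verdict of a fixed judge, together with observable response attributes, into a probability that the response is good. When the evaluated model changes, its maintainer must decide from a few new labels whether to replace that map.

Anonymous (2026) makes this decision with two disjoint samples. One fits a menu of repairs and the other certifies a member of the menu. That work determines the worst-case cost of certifying a repair that is already fixed. It leaves open how many labels the whole task needs. It also leaves open label-adaptive auditing, anytime-valid stopping and the use of labels to discover states. In one of its experiments, a map is detectably stale on the full data while the gate never switches at any tested budget.

There is an immediate lower bound for the whole task. If the source map is still correct, nothing improves on it. Every safe deployment rule is therefore a test of the source map, and safe repair costs at least as much as detection.

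A converse looks unlikely. A test controls its error at one target, whereas a repair must be safe at all of them. A test may reject long before the target can be estimated, and its statistic need not suggest any correction. A repair computed from the labels that triggered the rejection is also exposed to selection bias.

We show that the converse holds exactly. The construction follows the conditional probability that the test will eventually reject. At each round it records how that probability responds to the next label, in every state that might be drawn. The accumulated response is a descent direction for target risk, and the rejection certifies it.

Our contributions are:

1. We prove that the switching rules of safe repair procedures are exactly the valid tests of the source map. We also certify a gain of order $1/B$ from $B$ i.i.d. labels, with the best possible universal constant (Theorem 1 and Proposition 1).
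2. We extend the lossless conversion to arbitrary menus and required margins under drift validity (Theorem 2). A simulation version treats the test as a black box and does not need the state masses (Proposition 2).
3. We determine the worst-case gap between detecting and finding a repair when drift validity is dropped (Theorem 3). We then prove an unconditional gap for policy improvement (Theorem 4).

## 2 RELATED WORK

**Certified improvement.** High-confidence policy improvement and Learn then Test evaluate candidates on data that were not used to construct them (Thomas et al., 2015; Angelopoulos et al., 2025). Anonymous (2026) optimizes the allocation of these held-out labels. Splitting loses power in specific models (Fithian et al., 2014; Kim & Ramdas, 2024). We start from an arbitrary test and lose none of its power.

**Detecting versus finding.** Scheffé (1953) attaches a significant contrast to every rejection of the F-test. Theorem 1 attaches an improving map to the rejections of every test. Bastani et al. (2026) ask whether finding an improving policy is strictly harder than deciding that one exists. They prove a gap for algorithms satisfying a monotonicity condition. Our lower bound applies to all algorithms.

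**From distinguishing to predicting.** Hybrid arguments turn distinguishers into predictors and refuters into learners (Yao, 1982; Vadhan, 2017; Kothari & Livni, 2018). They give an advantage in expectation, which is then amplified using further samples. Our guarantee holds on the original sample and at the original error probability.

**Tests as betting strategies.** Koning & van Meer (2025) use the conditional rejection probability to make any test anytime-valid. Clerico (2026) and Kurečka et al. (2026) show that supermartingales dominate tests of conditionally constrained nulls. This is a statistical form of optional decomposition (Föllmer & Kramkov, 1997). Zhao (2026) bets against supporting half-spaces of a convex null. We use these ideas, together with compensation for a nonzero conditional mean (Choe & Ramdas, 2024) and online-to-batch averaging (Cesa-Bianchi et al., 2004). Our addition is to assemble the bets into one repair and prove that it inherits the test's error bound under every target, including those outside the null.

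**Testing and estimation rates.** Quadratic statistics detect signals that cannot yet be estimated (Ingster & Suslina, 2003; Kong & Valiant, 2018). The lower bound in Theorem 3 uses this familiar effect. Gerber & Polyanskiy (2024) and Jia & Polyanskiy (2025) relate point-null testing to estimation over structured classes. Our upper bound concerns a composite null and assumes nothing about the shape of the class of alternatives.

## 3 METHOD

### 3.1 SETTING

Let $\mathcal C$ be a set of $d$ states with known target masses $q_c>0$. A state may be as detailed as the full text of an item. Write $\langle a,b\rangle=\sum_c q_ca_cb_c$ and $\|a\|^2=\langle a,a\rangle$.

The source map is $f\in[\kappa,1-\kappa]^{\mathcal C}$, where $0<\kappa\le1/2$. Put $v=\kappa(1-\kappa)$. The unknown target is $\eta\in[0,1]^{\mathcal C}$, with $\eta_c=P(Y=1\mid C=c)$. The Brier gain of a map $r$ is

$$\Delta_\eta(r)=\|f-\eta\|^2-\|r-\eta\|^2=2\langle r-f,\eta-f\rangle-\|r-f\|^2. \tag{1}$$

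It is affine in $\eta$ and concave in $r$. Clipping $r$ to $[0,1]$ cannot reduce it.

An *audit* proceeds in rounds. Given the history $h$, it draws a state $c$ from a law $\pi_h$ and observes a fresh Bernoulli$(\eta_c)$ label. It then raises an alarm, stops silently or continues, possibly at random. Private randomness can be absorbed into these conditional laws, because its law given the history does not depend on $\eta$. The audit has

- *budget* $B\in\mathbb N\cup\{\infty\}$ if it uses at most $B$ labels;
- *concentration* $\omega$ if $\pi_h(c)\le\omega q_c$ for all $h$ and $c$;
- *level* $p$ if $P_f(\text{alarm})\le p$.

I.i.d. sampling has $\omega=1$, and $\omega=1/\min_cq_c$ covers every design.

A *repair rule* is an audit that deploys a repair $\widehat r$ at its alarm, computed from the history and independent randomness. The rule is **$(\delta,g)$-safe** if

$$P_\eta\{\text{alarm and }\Delta_\eta(\widehat r)\le g\}\le\delta\qquad\text{for every }\eta\in[0,1]^{\mathcal C}.$$

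To *complete* an audit is to specify $\widehat r$ while leaving the audit unchanged.

### 3.2 LOSSLESS REPAIR

Let $D_2(\delta\|p)=\log\{\delta^2/p+(1-\delta)^2/(1-p)\}$ be the binary Rényi divergence of order two.

**Theorem 1 (Lossless repair).** *Let $0<p\le\delta<1$. Every audit with level $p$, budget $B$ and concentration $\omega$ can be completed to a $(\delta,g)$-safe rule, where*

$$g=\frac{v\,D_2(\delta\|p)}{\omega B}. \tag{2}$$

*In particular, every level-$\delta$ audit, with finite or infinite budget, can be completed to a $(\delta,0)$-safe rule.*

Proof sketch for $\delta=p$. Let $V(h)=P_f(\text{alarm}\mid h)$. Under target $\eta$, the next round multiplies $V$ on average by $1+\langle w_h,\eta-f\rangle$, where $w_h$ is known. Summing $w_h$ along the observed path gives a direction $u$ with

$$\mathbb E_\eta\big[\mathbf 1\{\text{alarm}\}\,e^{-\langle u,\eta-f\rangle}\big]\le p .$$

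A step along $u$ of exponentially distributed length fails to improve risk with probability at most $e^{-\langle u,\eta-f\rangle}$. Appendix A gives all formal proofs.

**Corollary 1 (Equal label complexity).** *Fix a class of targets $\Theta$, error probabilities $\delta,\beta\in(0,1)$ and any restriction on sampling. The smallest budget of a $(\delta,0)$-safe rule that deploys with probability at least $1-\beta$ throughout $\Theta$ equals the smallest budget of a level-$\delta$ test with that power.*

Thus every upper or lower bound for testing the source map is also a bound for safe repair, with the same constants. The test may use kernels, search for subgroups or choose its next state from earlier labels.

The margin (2) does not depend on $d$. Under i.i.d. sampling it is at least $(v/B)\log(\delta^2/p)$. An alarm cannot in general certify more.

**Proposition 1 (Sharp margin).** *For every $\xi>0$ and $\omega\ge1$, Theorem 1 becomes false if $g$ is replaced by $(1+\xi)g$.*

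### 3.3 REGISTERED REPAIR MENUS

A maintainer may require a minimum gain or restrict the form of a repair. We consider two kinds of *repair problem*.

- **Unrestricted.** Every map is admissible and the required margin is $g>0$.
- **Menu.** Maps $r_1,\dots,r_K$ and a margin $g\ge0$ are registered. An admissible repair is a lottery $\lambda$ over the menu, with gain $\Delta_\eta(\lambda)=\sum_k\lambda_k\Delta_\eta(r_k)$. The averaged map $\sum_k\lambda_kr_k$ gains at least as much.

Let $\mathcal N$ be the set of targets at which no admissible repair gains more than $g$. It is compact and convex, and it contains $f$. The *drift level* of an audit is the supremum of its alarm probability when the target in each round is chosen from $\mathcal N$ as a function of the history.

**Theorem 2 (Lossless repair within a menu).** *In either repair problem, every audit with drift level at most $\delta$ can be completed to a $(\delta,g)$-safe rule that deploys admissible repairs.*

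There is no additional correction for the size of the menu. For menus, the proof uses only that gains are affine in $\eta$ and that $f\in\mathcal N$. It therefore covers every finite-valued proper loss, including decision losses.

When $\mathcal N=\{f\}$, the target has nowhere to drift. This explains why Theorem 1 needs only ordinary validity.

### 3.4 TEST–SIMULATE–DEPLOY PROTOCOL

The preceding constructions use exact conditional probabilities, which may be expensive to compute. The following version uses only calls to the test and unlabeled traffic.

**Algorithm 1: black-box certified repair.** The inputs are a level-$p$ test $\varphi:(\mathcal C\times\{0,1\})^B\to\{0,1\}$ for i.i.d. data and an error probability $\delta$.

1. Draw $B$ labeled items and run $\varphi$. If it accepts, reuse $f$.
2. Form $R=\lceil288B^2/(p^2\delta)\rceil$ synthetic data sets of size $B$. Draw their states from unlabeled target traffic and their labels from $f$.
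3. For a prefix $h$, let $\widehat M(h)$ be the fraction of synthetic sets on which $\varphi$ rejects after their first $|h|$ items are replaced by $h$. Put $\widehat S(h)=\{\widehat M(h)+p\}^{1/2}$.
4. With $H_t$ denoting the first $t$ real items, deploy

$$\widehat r(c)=\operatorname{clip}_{[0,1]}\left(f_c+\frac vB\sum_{t=0}^{B-1}\frac{\widehat S(H_t,c,1)-\widehat S(H_t,c,0)}{\widehat S(H_t)}\right).$$

**Proposition 2 (Black-box repair with unknown masses).** *If $0<p\le\delta^2/22$, Algorithm 1 is $(\delta,g)$-safe with $g=(v/B)\log\{\delta^2/(22p)\}$. It uses $BR$ unlabeled states, and evaluating $\widehat r$ at one state takes at most $3BR$ calls to $\varphi$.*

The certificate concerns population risk. Neither it nor these costs depend on the number of states.

## 4 BOUNDARY CASES AND DISCUSSION

### 4.1 WHEN IS FINDING A REPAIR HARDER THAN DETECTING ONE?

Theorem 2 assumes validity under drift. An *existence audit* for a class $\Theta$ need only alarm with probability at most $1/10$ at each fixed target in $\mathcal N$, and at least $9/10$ at each target in $\Theta$. Such an audit shows that some admissible repair is useful. The next result determines the cost of finding one.

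**Theorem 3 (Sharp cost of finding).**

*(a) In either repair problem, suppose that $\Theta\subseteq[\kappa,1-\kappa]^{\mathcal C}$ has an existence audit with finite budget $B$ and concentration $\omega$. For every $\delta\in(0,1/10]$, there is a $(\delta,g)$-safe rule with concentration $\omega$ and budget*

$$O_\kappa\Big(B\big\{\sqrt{\omega d}+\omega\log(1/\delta)\big\}\Big)$$

*that deploys an admissible repair with probability at least $9/10$ throughout $\Theta$.*

*(b) For all sufficiently large $d$ and all $1\le\omega\le d$, there are a repair problem with uniform masses and a class $\Theta\subseteq[1/4,3/4]^{\mathcal C}$ with the following properties. An existence audit with concentration $\omega$ uses $O(\sqrt{d/\omega})$ labels. Every $(1/10,g)$-safe rule that deploys with probability at least $9/10$ throughout $\Theta$ needs $\Omega(d)$ labels.*

Proof sketch. Project a working map onto $\mathcal N$. The existence audit is a valid test of that projection, so it yields a small improvement on it. Add this improvement to the unprojected working map and repeat, as in lazy projected gradient methods (Zinkevich, 2003). After $O_\kappa(\sqrt{\omega d})$ repetitions, the working map is closer to $\eta$ than to $\mathcal N$. Its projection residual then identifies an admissible repair.

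Table 1: Labels needed to turn a $B$-label alarm into a certified repair. The last row is the worst case at constant error probabilities, for $\omega\le d$.

| The alarm is valid against | Repair | Labels |
|---|---|---|
| The source map | Any map, with margin (2) | The same $B$ |
| Targets drifting within $\mathcal N$ | Admissible, with the registered margin | The same $B$ |
| Fixed targets in $\mathcal N$ | Admissible, with the registered margin | $\Theta(B\sqrt{\omega d})$ |

### 4.2 ONE-SIDED MENUS AND POLICY IMPROVEMENT

Nearly the full i.i.d. gap occurs for a simple menu with no margin. Take $d$ even, $q$ uniform, $f\equiv1/2$ and $g=0$. The menu contains the $d$ maps that raise $f$ by $\varepsilon$ in a single state. Arrange the states in pairs. Let $\Theta_\varepsilon$ contain the targets for which $\eta-f$ equals $\varepsilon$ on one member of each pair and $-7\varepsilon$ on the other.

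The same construction applies to the model of Bastani et al. (2026). That model has $d$ equally weighted types, two treatments and $m$ Gaussian observations per type and treatment. An improving policy exists exactly when treatment effects of both signs occur. Any such policy assigns treatment to a set of types with positive total effect. Algorithms may abstain, and must control the probability of a wrong answer on every instance.

**Theorem 4 (Unconditional gap for one-sided improvement).** *Let $d$ be sufficiently large and $0<\varepsilon\le1/d$.*

*(a) The class $\Theta_\varepsilon$ has an existence audit with $O(\sqrt d/\varepsilon^2)$ i.i.d. labels. Any procedure that outputs a map $r\ge f$ with positive gain, with probability at least $4/5$ throughout $\Theta_\varepsilon$, needs $\Omega\{d/(\varepsilon^2\log d)\}$ i.i.d. labels.*

*(b) Consider the Gaussian policy model with unit variances and the same paired effects, with error and abstention probabilities at most $1/10$. Deciding that an improving policy exists takes $m=O\{1/(\varepsilon^2\sqrt d)\}$. Finding one requires $m=\Omega\{1/(\varepsilon^2\log d)\}$.*

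Part (b) shows that the two policy problems are strictly separated, with no restriction on the algorithm. For the binary menu, part (a) and Theorem 3(a) place the worst-case ratio between orders $\sqrt d/\log d$ and $\sqrt d$.

**Scope.** Our results assume conditionally independent labels and do not cover sampling without replacement from a realized window. Margins are fixed before the audit. The gain in Theorem 1 may be a small part of the total staleness, and Theorem 3(b) shows that this is unavoidable. Proposition 2 gives up exact preservation of the level in exchange for a polynomial simulation cost.

## 5 CONCLUSION

Safely improving a stale reliability map takes exactly as many labels as detecting that it is stale. A separate fitting sample is unnecessary, including for adaptive and anytime-valid audits. Restricting the repair or demanding a larger margin can make finding harder than detecting. That gap disappears for drift-valid audits and is otherwise of order $\sqrt{\omega d}$ in the worst case. Two questions remain open: the logarithmic factor for one-sided menus, and whether the certified margin can depend on the observed p-value without loss.

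## A PROOFS

The outcome $z$ of a round consists of its state, label and decision. Its conditional law $K_\eta(z\mid h)$ is affine in $\eta$. Since $0<f<1$, an outcome that is impossible under $f$ is impossible under every target. We write $H_t$ for the history after $t$ rounds and $\tau$ for the number of rounds. All processes are frozen after $\tau$.

### A.1 PROOF OF THEOREM 2

**Lemma 1 (Supporting repair).** *In either repair problem, let $F$ be affine with $F\le V$ on $\mathcal N$. There are $\mu\ge0$ and an admissible repair $r$ such that*

$$F(\eta)\le V+\mu\{\Delta_\eta(r)-g\}\qquad\text{for all }\eta\in[0,1]^{\mathcal C}.$$

*Proof.* For a menu, maximizing $F$ over $\mathcal N$ is a feasible and bounded linear program. Duality gives $\mu_k\ge0$ such that $F(\eta)\le V+\sum_k\mu_k\{\Delta_\eta(r_k)-g\}$ on the cube. Take $\mu=\sum_k\mu_k$ and the lottery with weights $\mu_k/\mu$. If $\mu=0$, take any lottery.

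In the unrestricted problem, $\mathcal N=\{\eta\in[0,1]^{\mathcal C}:\|\eta-f\|^2\le g\}$. Let $r$ maximize $F$ over $\mathcal N$, and write $F(\eta)=F(r)+\langle w,\eta-r\rangle$. Slater's condition holds at $f$. Hence there is $\mu\ge0$ with $\mu(\|r-f\|^2-g)=0$ and $\langle w-2\mu(r-f),\eta-r\rangle\le0$ on the cube. By (1),

$$F(\eta)\le V+2\mu\langle r-f,\eta-r\rangle=V+\mu\{\Delta_\eta(r)-\|r-f\|^2\}=V+\mu\{\Delta_\eta(r)-g\}.\qquad\square$$

*Proof of Theorem 2.* Let $V(h)$ be the supremum of the alarm probability from history $h$ over targets drifting within $\mathcal N$. Then $V(\varnothing)\le\delta$, and $V=1$ at an alarm. At a continuing history define

$$F_h(\eta)=\sum_zK_\eta(z\mid h)V(hz).$$

Using any $\eta\in\mathcal N$ for one round and continuing nearly optimally shows that $F_h\le V(h)$ on $\mathcal N$.

If $V(h)>0$, apply Lemma 1 to $F_h/V(h)$ and use $1+x\le e^x$. This gives $\mu_h\ge0$ and an admissible $r_h$ with

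$$F_h(\eta)\le V(h)\exp\big[\mu_h\{\Delta_\eta(r_h)-g\}\big]\qquad\text{for every }\eta\in[0,1]^{\mathcal C}. \tag{3}$$

If $V(h)=0$, then $F_h(f)=0$ and hence $F_h\equiv0$. In that case (3) holds with $\mu_h=0$. Neither $\mu_h$ nor $r_h$ depends on the true target.

At an alarm, deploy the average $\widehat r$ of the repairs $r_{H_t}$, $t<\tau$, with weights proportional to $\mu_{H_t}$. If all weights vanish, deploy any admissible repair.

Fix any target $\eta$. By (3),

$$W_t=V(H_t)\exp\Big[-\sum_{s<t\wedge\tau}\mu_{H_s}\{\Delta_\eta(r_{H_s})-g\}\Big]$$

is a nonnegative $P_\eta$-supermartingale with $W_0\le\delta$. Gain is concave in the repair, so

$$\sum_{s<\tau}\mu_{H_s}\{\Delta_\eta(r_{H_s})-g\}\le\Big(\sum_{s<\tau}\mu_{H_s}\Big)\{\Delta_\eta(\widehat r)-g\}.$$

An alarm with $\Delta_\eta(\widehat r)\le g$ therefore forces $W_\tau\ge1$. By Ville's inequality, this has probability at most $\delta$. □

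### A.2 PROOF OF THEOREM 1 AND COROLLARY 1

*Zero margin.* This case covers $\delta=p$ and $B=\infty$. Put $b=\eta-f$ and $V(h)=P_f(\text{alarm}\mid h)$, and define $F_h$ from this $V$ as above. It is affine and $F_h(f)=V(h)$. Hence

$$F_h(\eta)=V(h)\{1+\langle w_h,b\rangle\}$$

for a known vector $w_h$, which we take to be zero when $V(h)=0$. The process $V(H_t)\exp\{-\sum_{s<t\wedge\tau}\langle w_{H_s},b\rangle\}$ is a nonnegative $P_\eta$-supermartingale. With $u=\sum_{s<\tau}w_{H_s}$ at an alarm, Fatou's lemma gives

$$\mathbb E_\eta\big[\mathbf 1\{\text{alarm}\}e^{-\langle u,b\rangle}\big]\le p. \tag{4}$$

If $u\ne0$, draw an independent standard exponential variable $E$ and deploy the clipped version of $r=f+2Eu/\|u\|^2$. By (1),

$$\Delta_\eta(r)=\frac{4E\,(\langle u,b\rangle-E)}{\|u\|^2}.$$

Given the history, this is nonpositive with probability $P(E\ge\langle u,b\rangle)\le e^{-\langle u,b\rangle}$. If $u=0$, deploy $f$, for which the same bound is trivial. Inequality (4) now proves $(p,0)$-safety.

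*Positive margin.* Let $\delta>p$ and $B<\infty$. By Theorem 2, it suffices to show that the drift level is at most $\delta$ in the unrestricted problem with margin (2).

Let $L$ be the likelihood ratio of a drifting law with respect to $P_f$. If the current target is $\eta'\in\mathcal N$, the next factor of $L$ has conditional second moment

$$1+\sum_c\pi_h(c)\frac{(\eta'_c-f_c)^2}{f_c(1-f_c)}\le1+\frac{\omega g}{v}.$$

Thus $\mathbb E_fL^2\le e^{B\omega g/v}=e^{D_2(\delta\|p)}$.

Let $\delta'$ be the alarm probability under the drifting law and $p'\le p$ the alarm probability under $f$. If $p'=0$, then $\delta'=0$. Otherwise, Cauchy–Schwarz on the alarm event and on its complement gives $e^{D_2(\delta'\|p')}\le\mathbb E_fL^2$. On $\{x>y\}$, the function $D_2(x\|y)$ strictly increases in $x$ and decreases in $y$. Hence $\delta'\le\delta$. □

For Corollary 1, completion changes neither the sampling nor the alarm. Conversely, $\Delta_f(r)\le0$ for every $r$, so every $(\delta,0)$-safe rule has level $\delta$. □

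### A.3 PROOF OF PROPOSITION 1

Take $f\equiv1/2$, so that $v=1/4$, and a state of mass $1/\omega$. Let the audit draw all $B$ labels from that state and run the upper-tailed binomial test of exact size $p=\delta^4$.

Let the target differ from $f$ only in that state, where it is larger by $\sqrt{(1+\xi)\omega g}$. No repair then gains more than $(1+\xi)g$. Safety at that margin would require an alarm probability of at most $\delta$.

As $B\to\infty$, the alarm probability tends to $\Phi\big(\sqrt{(1+\xi)D_2(\delta\|p)}-z_p\big)$, where $\Phi$ is the standard normal distribution function and $z_p=\Phi^{-1}(1-p)$. As $\delta\to0$, we have $D_2(\delta\|\delta^4)\sim z_\delta^2$ and $z_p\sim2z_\delta$. The argument of $\Phi$ is therefore $(\sqrt{1+\xi}-2+o(1))z_\delta$. This exceeds $-z_\delta$ for small $\delta$, so the limit exceeds $\delta$. □

### A.4 PROOF OF PROPOSITION 2

We first give an explicit repair of an arbitrary reference map $x\in[\kappa,1-\kappa]^{\mathcal C}$. Fix $\gamma>0$ and an audit with finite budget $B$ and concentration $\omega$. Put $S(h)=\{P_x(\text{alarm}\mid h)+\gamma\}^{1/2}$. Let $\bar S(h,c,y)$ be the mean of $S(hz)$ over the audit's decision, given state $c$ and label $y$. Define

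$$w_h(c)=\frac{\bar S(h,c,1)-\bar S(h,c,0)}{S(h)},\qquad a_h(c)=\frac{v\,\pi_h(c)}{\omega q_c}\,w_h(c),\qquad r=x+\frac1B\sum_{t<\tau}a_{H_t}.$$

**Lemma 2 (Square-root repair).** *For every target $\eta$, the improvement $I=\|x-\eta\|^2-\|r-\eta\|^2$ satisfies*

$$\mathbb E_\eta\big[S(H_\tau)\,e^{-\omega BI/(2v)}\big]\le S(\varnothing).$$

*Proof.* Fix a continuing history $h$. Put $b=\eta-x$ and $U=S(hz)/S(h)$. Since $S^2$ is a $P_x$-martingale, $\mathbb E_xU^2=1$. The conditional variance of $U$ given state $c$ is at least $x_c(1-x_c)w_h(c)^2$. Therefore

$$\mathbb E_xU=1-\tfrac12\mathbb E_x(U-1)^2\le1-\frac v2\sum_c\pi_h(c)w_h(c)^2.$$

Also $\mathbb E_\eta U=\mathbb E_xU+\sum_c\pi_h(c)w_h(c)b_c$. Using $\pi_h\le\omega q$, we obtain

$$\mathbb E_\eta U\le1+\frac{\omega}{2v}\{2\langle a_h,b\rangle-\|a_h\|^2\}.$$

It follows that $S(H_t)\exp[-\frac{\omega}{2v}\sum_{s<t\wedge\tau}\{2\langle a_{H_s},b\rangle-\|a_{H_s}\|^2\}]$ is a supermartingale. Pad the sequence $a_{H_s}$ with zeros to length $B$. By concavity, the final sum is at most $BI$. □

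*Proof of Proposition 2.* Apply Lemma 2 with $x=f$, $\omega=1$ and $\gamma=p$, and let $r^\circ$ be the clipped repair. We have $S(\varnothing)\le\sqrt{2p}$, and $S\ge1$ at an alarm. Markov's inequality gives

$$P_\eta\Big\{\text{alarm and }\Delta_\eta(r^\circ)\le\frac vB\log\frac{\delta^2}{8p}\Big\}\le\frac\delta2.$$

Condition on the real data. For each prefix $h$, $\widehat M(h)$ averages $R$ independent Bernoulli variables with mean $P_f(\text{alarm}\mid h)$. Hence

$$\mathbb E\{\widehat S(h)-S(h)\}^2\le\operatorname{Var}\{\widehat M(h)\}/S(h)^2\le1/R.$$

All values of $S$ and $\widehat S$ lie in $[\sqrt p,\sqrt2]$. Each ratio $\widehat S(H_t,c,y)/\widehat S(H_t)$ thus has root mean squared error at most $3/(p\sqrt R)$. Minkowski's inequality yields $\mathbb E\|\widehat r-r^\circ\|^2\le36v^2/(p^2R)$.

Since $|\Delta_\eta(\widehat r)-\Delta_\eta(r^\circ)|\le2\|\widehat r-r^\circ\|$, the gains differ by more than $v/B$ with probability at most $144B^2/(p^2R)\le\delta/2$. The claim follows from $8e<22$. □

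### A.5 PROOF OF THEOREM 3(a)

Put $n=\omega B$. In Steps 1–3, the target is a fixed $\eta\in\Theta$.

*Step 1: improving a point of $\mathcal N$.* Given $x\in\mathcal N$, we use at most $B$ fresh labels to construct a vector $r$ whose improvement $I=\|x-\eta\|^2-\|r-\eta\|^2$ satisfies

$$\mathbb E_\eta e^{-nI/(4v)}\le e^{-1/200}. \tag{5}$$

Let $\tilde x$ be $x$ clipped to $[\kappa,1-\kappa]$. Since $\eta$ lies in that box,

$$\|x-\eta\|^2-\|\tilde x-\eta\|^2\ge\|x-\tilde x\|^2.$$

If $\|x-\tilde x\|^2>v/(50n)$, then $r=\tilde x$ satisfies (5).

Otherwise, the chain rule bounds the Kullback–Leibler divergence $\mathrm{KL}(P_x\|P_{\tilde x})$ of the audit's history by $n\|x-\tilde x\|^2/v\le1/50$. Pinsker's inequality gives $P_{\tilde x}(\text{alarm})\le1/5$. Run the audit and take $r$ from Lemma 2, with reference $\tilde x$ and $\gamma=1/10$. Its improvement on $x$ is at least its improvement on $\tilde x$. Cauchy–Schwarz and Lemma 2 give

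$$\big(\mathbb E_\eta e^{-nI/(4v)}\big)^2\le\mathbb E_\eta\frac{S(\varnothing)}{S(H_\tau)}\le\sqrt{0.3}\left(\frac{0.9}{\sqrt{1.1}}+\frac{0.1}{\sqrt{0.1}}\right)<0.65.$$

This proves (5).

*Step 2: iteration.* Set

$$T=\Big\lceil\max\big\{400\log30,\ \sqrt{12000\,\omega d/v}\big\}\Big\rceil,\qquad s=\frac{vT}{400n}.$$

From $TB$ i.i.d. labels, form $y_0(c)=(TBq_c)^{-1}\sum_iY_i\mathbf 1\{C_i=c\}$. Then $\mathbb E\|y_0-\eta\|^2\le d/(TB)$. By Markov's inequality, $\|y_0-\eta\|^2\le s$ except with probability $1/30$.

Let $x_j$ denote the projection of $y_j$ onto $\mathcal N$. For $j=0,\dots,T-1$, apply Step 1 to $x_j$ to obtain $r_j$ and $I_j$, and set

$$u_j=(r_j-x_j)/2,\qquad y_{j+1}=y_j+u_j.$$

Inequality (5) holds conditionally at each repetition. Markov's inequality therefore gives $\sum_jI_j>4s$ except with probability $e^{-T/400}\le1/30$.

*Step 3: separation.* Assume that both events of Step 2 hold, and define

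$$\Psi(y)=\operatorname{dist}(y,\mathcal N)^2-\|y-\eta\|^2.$$

Squared distance to $\mathcal N$ is convex, with gradient $2(y_j-x_j)$ at $y_j$. Hence

$$\Psi(y_{j+1})-\Psi(y_j)\ge2\langle u_j,\eta-x_j\rangle-\|u_j\|^2=I_j/2+\|u_j\|^2.$$

Since $\Psi(y_0)\ge-s$, we obtain $\Psi(y_T)\ge s+\sum_j\|u_j\|^2$.

Put $w=y_T-x_T$, $\rho=\|\eta-x_T\|$ and $M=\langle w,\eta-x_T\rangle$. Expanding the square gives $\Psi(y_T)=2M-\rho^2$, so

$$2M\ge s+\rho^2+\sum_j\|u_j\|^2.$$

In particular, $M\ge s/2$ and $w\ne0$. The triangle inequality gives $\|w\|\le\sqrt s+\rho+\sum_j\|u_j\|$. By Cauchy–Schwarz, $\|w\|^2\le2(T+2)M\le4TM$. Therefore

$$\frac{M}{\|w\|}\ge\sqrt{\frac{s}{8T}}=\theta,\qquad\text{where }\theta^2=\frac{v}{3200n}. \tag{6}$$

*Step 4: deployment.* The rule reuses $f$ if $w=0$. Otherwise, consider the variable $w(C)\{Y-x_T(C)\}/\|w\|$ on a fresh i.i.d. item. Under any target $\eta'$, it has mean $\langle w,\eta'-x_T\rangle/\|w\|$ and second moment at most one.

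A median-of-means estimate from $O(\theta^{-2}\log(1/\delta))$ labels is within $\theta/3$ of this mean, except with probability $\min\{\delta,1/30\}$. Raise the alarm if the estimate is at least $\theta/2$.

By the projection inequality, $F(\eta')=\langle w,\eta'-x_T\rangle$ is nonpositive on $\mathcal N$. Lemma 1 supplies an admissible repair whose gain exceeds $g$ wherever $F>0$. Deploy that repair.

Under every target, an unsuccessful deployment requires the final estimate to fail, so the rule is $(\delta,g)$-safe. For $\eta\in\Theta$, inequality (6) shows that it deploys with probability at least $1-3/30$. Its budget is $2TB+O(n\log(1/\delta)/v)$. □

### A.6 PROOF OF THEOREM 3(b)

**Lemma 3 (Quadratic statistic).** *Let $q$ be uniform on $d$ states, let $\sigma$ be an involution of the states, and put $e=\eta-\zeta$ for a constant $\zeta\in[0,1]$. From $2k$ i.i.d. labels one can form an unbiased estimate $\widehat Q_\sigma$ of $\langle e,e\circ\sigma\rangle$ with variance at most $2\|e\|^2/k+d/k^2$.*

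*Proof.* From $k$ labels, form $\widehat e(c)=(d/k)\sum_i(Y_i-\zeta)\mathbf 1\{C_i=c\}$. This estimate is unbiased and satisfies

$$\operatorname{Var}\langle\widehat e,a\rangle\le\|a\|^2/k\qquad\text{for every }a. \tag{7}$$

Summing over an orthonormal basis gives $\mathbb E\|\widehat e\|^2\le\|e\|^2+d/k$. Let $\widehat e'$ be an independent copy and set $\widehat Q_\sigma=\langle\widehat e,\widehat e'\circ\sigma\rangle$. Conditioning on $\widehat e'$ bounds its variance by $(\|e\|^2+d/k)/k+\|e\|^2/k$. □

*Proof of Theorem 3(b).* Take $f\equiv1/2$, $\varepsilon=1/4$ and the unrestricted problem with $g=3\varepsilon^2/4$. Let $\Theta=\{1/4,3/4\}^{\mathcal C}$, and write $b=\eta-f$.

The existence audit chooses a uniformly random subset of $d'=\max\{\lceil d/\omega\rceil,d_0\}$ states, where $d_0$ is a large constant. It samples uniformly within the subset, so it has concentration $\omega$. The subset average of $b_c^2$ has mean $\|b\|^2$ and variance at most $1/d'$. Lemma 3, with $\zeta=1/2$ and $\sigma$ the identity, estimates this average to any fixed accuracy and confidence from $O(\sqrt{d'})$ labels. Alarming when the estimate exceeds $7\varepsilon^2/8$ gives an existence audit with $O(\sqrt{d/\omega})$ labels.

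Now consider any rule with budget $B'\le d/50$, and draw $\eta$ uniformly from $\Theta$. The divergence between the laws of the history under $\eta$ and under $\eta$ with coordinate $c$ flipped is $\frac12\log3<1$ times the expected number of labels from $c$. By Pinsker's and Jensen's inequalities, the total variation distance averaged over $\eta$ and $c$ is at most $\sqrt{B'/(2d)}\le1/10$. Every guess of the signs of $b$ is therefore correct on an expected fraction of at most $0.55$ of the states.

Gain above $g$ means $\|\widehat r-\eta\|^2<\varepsilon^2/4$. This forces the sign of $\widehat r-f$ to be correct on more than three quarters of the states. By Markov's inequality, that event has probability at most $0.55/0.75<4/5$. A $(1/10,g)$-safe rule that deploys with probability at least $9/10$ would achieve it with probability at least $4/5$. □

### A.7 PROOF OF THEOREM 4

*Detection in (a).* Write $b=\eta-f$. Raising state $c$ gains $(2\varepsilon b_c-\varepsilon^2)/d$. Hence $\mathcal N=\{\eta:e\le0\}$, where $e=b-\varepsilon/2$.

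Let $\sigma$ exchange the members of each pair. Apply Lemma 3 with $\zeta=(1+\varepsilon)/2$, and put $Z=\widehat Q_\sigma+\widehat Q_{\rm id}/10$. Raise the alarm when $Z<-\varepsilon^2/2$.

On $\mathcal N$, all products $e_ce_{\sigma(c)}$ are nonnegative, so $\mathbb EZ\ge\|e\|^2/10$. On $\Theta_\varepsilon$, we have $\|e\|^2=28.25\varepsilon^2$ and

$$\mathbb EZ=-3.75\varepsilon^2+2.825\varepsilon^2=-0.925\varepsilon^2.$$

In both cases $\operatorname{Var}Z\le1.21(2\|e\|^2/k+d/k^2)$. Chebyshev's inequality bounds both error probabilities by $O\{1/(k\varepsilon^2)+d/(k^2\varepsilon^4)\}$, uniformly over the targets. Thus $k=O(\sqrt d/\varepsilon^2)$ suffices.

*Finding in (a).* Suppose that a procedure uses $B'\le c_0d/(\varepsilon^2\log d)$ i.i.d. labels. Draw the orientations of the pairs independently and uniformly. The likelihood factors over pairs. The posterior odds of the true orientation of pair $i$ are therefore $e^{L_i}$, where $L_i$ is its log-likelihood ratio against the reversed orientation.

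Given the target, $L_i$ is a sum of $B'$ independent terms. Each has absolute value $O(\varepsilon)$, and its mean and second moment are $O(\varepsilon^2/d)$. For a small constant $c_0$ and large $d$, Bernstein's inequality gives $P(|L_i|>1/3)\le d^{-2}$.

Since $e^{1/3}<7/5$, with probability at least $1-1/d$ every state satisfies

$$P(b_c=\varepsilon\mid\text{data})\le7/12.$$

Condition on such data and on the output $r$, and put $a=r-f\ge0$. Positive gain requires $\langle a,b\rangle>0$, which is equivalent to

$$\langle a,\mathbf 1\{b=\varepsilon\}\rangle>\tfrac78\langle a,\mathbf 1\rangle.$$

By Markov's inequality, this has posterior probability at most $(7/12)/(7/8)=2/3$. The average success probability is at most $2/3+1/d<4/5$.

The bound also covers menu lotteries, because a lottery with positive gain averages to a map $r\ge f$ with positive gain.

*Part (b).* Let $b$ now denote the vector of treatment effects. Splitting the $m$ replicates in half gives two independent unbiased estimates of $b$. They satisfy (7) with $k$ of order $dm$, so the proof of Lemma 3 applies with $e=b$.

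If no improving policy exists, then $b\ge0$ or $b\le0$, and in either case $\mathbb EZ\ge\|b\|^2/10$. For the paired effects, $\mathbb EZ=-7\varepsilon^2+2.5\varepsilon^2=-4.5\varepsilon^2$. Declare existence when $Z<-\varepsilon^2/2$ and abstain otherwise. Also abstain whenever $m$ is too small for the Chebyshev bound to give the requested error probability. This algorithm is valid on every instance, and $m=O\{1/(\varepsilon^2\sqrt d)\}$ suffices at error $1/10$.

For the lower bound, set the control means to zero and use the same prior on orientations. Each $L_i$ is Gaussian with mean and variance $O(m\varepsilon^2)$. If $m\le c_0/(\varepsilon^2\log d)$, the posterior bound $7/12$ again holds in every state with probability at least $1-1/d$.

An improving policy supplies the indicator $a$ of a set with $\langle a,b\rangle>0$. Its average success probability is therefore below $4/5$. Error and abstention probabilities of at most $1/10$ each would make it at least $4/5$. □
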